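# Sharp Oracle Bounds for Weakly Homogeneous Generalized Variational Inequalities with Injective Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng, Huang and Bai obtained existence theorems for weakly homogeneous generalized variational inequalities by assuming that the leading term of the constraint map $g$ is injective. We show that, without a bound on the inverse, even injectivity of $g$ itself does not lower the order of the worst-case oracle complexity. Fix $n\ge3$ and a closed convex set containing the origin. Consider maps of $\mathbb R^n$ whose difference from the identity is supported in the unit ball, with a Lipschitz bound greater than one and a sufficiently large $C^r$ bound. Reaching residual $\varepsilon$ takes $\Theta(\varepsilon^{-(n-1)/r})$ queries, and this remains true when both maps of the problem are the same diffeomorphism. For norm-preserving homogeneous homeomorphisms with Lipschitz bound $L\ge3$ in fixed dimension $n\ge4$, the problem of inverting at a unit vector takes $\Theta(L^{n-1}+(L/\varepsilon)^{n-2})$ queries. The lower bounds hold for randomized algorithms with exact local information, and the upper bounds are deterministic.

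**Keywords** Weakly homogeneous map · Generalized variational inequality · Injectivity · Oracle complexity · Degree theory

**Mathematics Subject Classification** 65K15 · 68Q17 · 90C33

## 1 Introduction

In a generalized variational inequality (GVI) [15], the constraint is imposed on the image $g(x)$ of the unknown. If $g$ is a homeomorphism, the substitution $y=g(x)$ gives an ordinary variational inequality, and injectivity of $g$ is a standard assumption in existence results [13]. Building on Gowda and Sossa [8], Zheng, Huang and Bai [16] studied weakly homogeneous GVIs (WHGVIs). Their Harker–Pang-type, Hartman–Stampacchia-type and copositivity theorems require injectivity only of the leading term $g^\infty$. They proposed efficient algorithms as a subject for further study. We ask whether injectivity, in either form, makes the solution easier to find.

The benchmark is the computation of an $\varepsilon$-fixed point of a Lipschitz map. Hirsch, Papadimitriou and Vavasis [9] proved exponential lower bounds for this problem. Chen and Deng [4] determined the order $\varepsilon^{-(n-1)}$ in fixed dimension, and Chen and Teng [5] extended the lower bound to randomized algorithms. An exponential bound for smooth maps is given in [3]. These results do not impose injectivity on the residual map. There is a reason to expect injectivity to help: the norm of a diffeomorphism of $\mathbb R^n$ has no local minimizer other than its zero, and randomized local search on a grid of side $N$ costs only $O(N^{n/2})$ queries [2], compared with $\Theta(N^{n-1})$ for fixed points.

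We show that no such saving occurs. Our classes bound the derivatives of $g$, but not those of $g^{-1}$. The results are as follows.

(I) Let $n\ge3$ and $0\in K$. For $C^r$-bounded perturbations of the identity supported in the unit ball, the complexity has order $\varepsilon^{-(n-1)/r}$, both for arbitrary pairs $(f,g)$ and for pairs in which $f=g$ is a diffeomorphism. The $C^r$ bound must be large enough, and the Lipschitz bound on the perturbation must exceed one. The latter threshold is sharp.

(II) Let $n\ge3$ and $\operatorname{dist}(0,K)=1$, and let $f=g=g^\infty$ be a norm-preserving homeomorphism with Lipschitz constant at most $6$. Then more than $2^{n-1}$ queries can be needed to find any point with a smaller residual than the origin.

(III) In the setting of (II), with fixed $n\ge4$ and any Lipschitz bound $L\ge3$, the complexity has order $L^{n-1}+(L/\varepsilon)^{n-2}$. The order is unchanged when injectivity is weakened to nonzero degree.

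As in [9], we lead a thin tube along a hidden path. Injectivity creates a new difficulty: different cross-sections of the tube must have different images, so an exact function value tends to reveal the position along the path. We conceal this position by perturbations that are arbitrarily small in $C^r$. One ingredient, Lemma 3.1, develops an idea of Kornowski and Shamir [12], who hide a channel behind a point that no algorithm can locate exactly. The proof of (II) also follows that scheme.

Section 2 fixes the model. Section 3 gives two lemmas on hiding information, then proves (I), and then proves (II) and (III). Section 4 concludes.

## 2 Preliminaries

We use the Euclidean norm and write $[N]=\{1,\dots,N\}$, $\mathbf 1=(1,\dots,1)$ and $\|F\|_{C^r}=\max_{0\le k\le r}\sup\|D^kF\|$. Smooth means $C^\infty$, and diffeomorphisms are smooth. The support of a diffeomorphism is the closure of the set of points it moves. A random object is *finite* if it takes finitely many values.

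Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, with projection $\Pi_K$ and recession cone $K^\infty$. For continuous $f,g:\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{GVI}(f,g,K)$ asks for $x$ with
$$g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\forall y\in K.$$
Its solution set $\mathrm{SOL}(f,g,K)$ is the zero set of the natural map
$$(f,g)^{nat}_K(x)=g(x)-\Pi_K(g(x)-f(x)).$$
The *residual* of $x$ is $\|(f,g)^{nat}_K(x)\|$, and $x$ is an *$\varepsilon$-solution* if its residual is at most $\varepsilon$. Note that
$$(g,g)^{nat}_K=g-\Pi_K(0).\tag{1}$$

A continuous map $g$ is weakly homogeneous of degree $\gamma>0$ if $g(x)=g^\infty(x)+o(\|x\|^\gamma)$ at infinity, where $g^\infty$ is continuous and positively homogeneous of degree $\gamma$. For maps defined on the whole space, Theorems 3.2 and 3.6 of [16] give the following.

**Theorem 2.1** [16] *Let $f,g$ be weakly homogeneous of positive degrees, with $g^\infty$ injective. Then $\mathrm{SOL}(f,g,K)$ is nonempty and compact in either of these cases:*

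(a) *$K$ is compact;*

(b) *$\mathrm{SOL}(f^\infty,g^\infty,K^\infty)=\{0\}$, and for some $x^*$ with $g^\infty(x^*)\in K^\infty$ the set $\{g^\infty(x)\in K^\infty:\langle f^\infty(x),g^\infty(x)-g^\infty(x^*)\rangle<0\}$ is bounded.*

If $f^\infty=g^\infty$ is injective, then (b) holds for every $K$, with $x^*=0$. All our hard instances are of this kind.

An algorithm knows $K$, $\varepsilon$ and a class $\mathcal C$ of pairs $(f,g)$, and has unlimited computing power. A query at $x$ returns the germs of $f$ and $g$ at $x$. This is the strongest local oracle in the sense of [14], and it includes exact derivatives of all orders. An algorithm *finds* a point if it queries that point. Let $\operatorname{comp}(\mathcal C,\varepsilon)$ be the least $T$ such that some randomized algorithm with at most $T$ queries finds an $\varepsilon$-solution with probability at least $2/3$ on every instance in $\mathcal C$.

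By averaging, it suffices to prove lower bounds for deterministic algorithms on a finite random instance. We extend such algorithms arbitrarily to answers that cannot occur in the class.

We use the standard properties of the degree [6, 10] and the disc theorem.

**Lemma 2.1** [10, Chap. 8, Theorem 3.1] *Let $e,e'$ be smooth orientation-preserving embeddings of a closed $m$-ball into a connected oriented $m$-manifold without boundary. There is a compactly supported diffeomorphism $\Lambda$ of the manifold with $\Lambda\circ e=e'$.*

## 3 Oracle Complexity of WHGVIs

### 3.1 Two Lemmas on Hiding Information

We first show that a small random change of variables keeps an algorithm away from a prescribed null set. It also prevents prescribed coincidences between two queries.

**Lemma 3.1** *Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\Sigma\subset\Omega\times\Omega$ be nonempty, compact and symmetric. Suppose that $\{z:(z,z)\in\Sigma\}$ and all the sets $\{z:(z,w)\in\Sigma\}$ have measure zero. For integers $T,r\ge1$ and $\delta>0$, there are an open set $O\supset\Sigma$ and a finite random diffeomorphism $\Theta$ with these properties:*

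(a) *$\Theta$ is supported in $\Omega$, and $\|\Theta-\mathrm{id}\|_{C^r}\le\delta$;*

(b) *if a deterministic algorithm queries the germs of $\Theta$ at $x_1,\dots,x_T$, then with probability at least $1-\delta$ no pair $(\Theta(x_s),\Theta(x_t))$, $s,t\in[T]$, lies in $O$.*

*Proof* Let $\Delta(z,w)$ be the distance from $(z,w)$ to $\Sigma$ in the norm $\max\{\|z\|,\|w\|\}$. As $\omega\downarrow0$, the volumes of
$$\{z:\Delta(z,z)\le2\omega\}\quad\text{and}\quad\{z:\Delta(z,w)\le2\omega\}\tag{2}$$
tend to zero, since these compact sets decrease to null sets. The convergence is uniform in $w$, because $\Delta$ is Lipschitz and only a compact set of $w$ is relevant.

Let $Y$ be the projection of $\Sigma$ to one factor. Choose $\omega_0>0$ so that the $3\omega_0$-neighbourhood of $Y$ lies in $\Omega$. For $t=1,\dots,T$, make the following choices in order.

1. Choose finitely many smooth functions $\phi_{t,i}$ with supports in $\Omega$ of diameter at most $\omega_{t-1}/4$, such that at each point within $2\omega_0$ of $Y$ one of them equals $1$.
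2. Choose a ball $B_t$ about $0$ so small that $\|\sum_i\xi_i\phi_{t,i}\|_{C^r}\le\min\{\delta,\omega_0,1/2\}/T$ whenever all $\xi_i\in B_t$.
3. Choose $\omega_t\in(0,\omega_{t-1}/2]$ so that the sets (2) with $\omega=\omega_t$ have volume at most $\delta\operatorname{vol}(B_t)/T^2$.

Obtain independent vectors $\xi_{t,i}$ by drawing uniformly from $B_t$ and rounding to a finite $\omega_t$-net in $B_t$. Put
$$\Theta=\mathrm{id}+\sum_{t,i}\xi_{t,i}\phi_{t,i}.$$
Since $\|D\Theta-I\|\le1/2$, this is a diffeomorphism, and (a) holds.

Write $z_t=\Theta(x_t)$. Let $\mathcal E_t$ be the event that $\Delta(z_s,z_{s'})\ge\omega_t$ for all $s,s'\le t$. Fix $t$ and all $\xi_{t',i}$ with $t'\ne t$. During the first $t-1$ queries, reveal $\xi_{t,i}$ only when a query meets the support of $\phi_{t,i}$. This determines $z_1,\dots,z_{t-1}$ and $x_t$, while the unrevealed vectors keep their independent laws. Suppose that $\mathcal E_{t-1}$ holds.

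- If $\|x_t-x_s\|\le\omega_{t-1}/4$ for some $s<t$, then $\|z_t-z_s\|\le\omega_{t-1}/2$, so $\mathcal E_t$ holds.
- If $\operatorname{dist}(x_t,Y)>2\omega_0$, then $\operatorname{dist}(z_t,Y)\ge\omega_0$, so $\mathcal E_t$ holds.
- Otherwise $\phi_{t,i}(x_t)=1$ for some $i$ with $\xi_{t,i}$ unrevealed. Given all the other vectors, $z_t$ is a translate of $\xi_{t,i}$. If $\mathcal E_t$ fails, the unrounded vector lies in one of $t$ translates of the sets (2). This has probability at most $\delta/T$.

Thus $\mathcal E_T$ has probability at least $1-\delta$. Take $O=\{\Delta<\omega_T\}$. □

Next we describe the hidden path. A *trail* is a sequence $v_0=(0,1,\dots,1)$, $v_1=\mathbf 1$, $v_2,\dots,v_\ell$, with $v_j\in[N]^n$ for $j\ge1$, in which consecutive points are at distance one and no undirected edge is used twice. The *pattern* at $v\in[N]^n$ is the set of pairs $(v_j-v_{j-1},\,v_{j+1}-v_j)$ with $v_j=v$. For $j=\ell$, the second entry is the symbol "end". A pattern does not display the indices $j$.

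The following bound is essentially due to Chen and Teng [5]. Their final graphs may contain cycles, which we cannot allow, so we give a short proof by Aaronson's adversary method [1]. Deterministic bounds for a single path are in [7].

**Lemma 3.2** *Let $n\ge3$, and let $N$ be a multiple of $40(n-1)$. There is a finite random trail such that every deterministic algorithm asking for $T$ patterns asks for the pattern at $v_\ell$ with probability at most $1280n^2T/N^{n-1}$.*

*Proof* Put $d=n-1$, $q=40d$ and
$$V=\Big\{a\in[N]^d:\sum_i a_i\equiv d\pmod q\Big\},\qquad J=\frac{|V|}2=\frac{N^d}{2q}.$$
Prescribing $k<d$ coordinates leaves $N^{d-k}/q$ elements of $V$.

For distinct $a,b\in V$, the *leg* $a\to b$, with *tail* $a$, is the following walk from $(a_1;a)$ to $(b_1;b)$. It changes the last $d$ coordinates from those of $a$ to those of $b$, in order and along straight segments, and then changes the first coordinate. Its first grid line determines $a$, and its last determines $b$. The other lines are
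$$(a_1;b_1,\dots,b_{i-1},*,a_{i+1},\dots,a_d),\qquad 2\le i\le d.\tag{3}$$
Two legs *clash* if they share one of the lines (3).

Consider legs with distinct tails, and let $a\in V$ not be one of those tails. For each $i$, at most $N^{i-1}/q$ tails agree with $a$ in coordinates $1,i+1,\dots,d$. Each of them causes a clash on line $i$ for at most $N^{d-i+1}/q$ choices of $b$. Hence
$$\#\{b:a\to b\text{ clashes with one of the given legs}\}\le dN^d/q^2=J/20.\tag{4}$$

Let $\mathcal X$ consist of the sequences $X=(a^0=\mathbf 1,a^1,\dots,a^J)$ of distinct elements of $V$ whose legs $a^{j-1}\to a^j$ do not clash. By (4), such a sequence can be built greedily. Its legs, preceded by the edge $v_0v_1$, form a trail. Each vertex lies on at most $2n$ legs, and these legs determine its pattern. Choose $X$ uniformly from $\mathcal X$.

For $1\le i<j\le J$, the *switch* $(X,i,j)$ produces
$$X'=(a^0,\dots,a^{i-1},\ a^j,\dots,a^J,\ a^i,\dots,a^{j-1}).$$
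It removes two legs and adds $a^J\to a^i$ and $a^{i-1}\to a^j$. Call it *valid* if $X'\in\mathcal X$. Applying (4) first to the choice of $i$ and then to that of $j$, we see that each $X$ has at least $\binom J2-J^2/10\ge J^2/4$ valid switches. Every valid switch has an inverse switch from $X'$, which removes the two added legs.

Call a valid switch *touched* if the run on $X$ queries a vertex of a removed leg. Each leg is removed by fewer than $J$ switches, so at most $2nTJ|\mathcal X|$ switches are touched.

Suppose that the run on $X$ finds the last vertex, and consider any valid switch of $X$. That vertex lies on an added leg. The runs on $X$ and $X'$ make the same queries up to and including the first query on one of the four changed legs. Therefore the switch or its inverse is touched. The success probability $p$ thus satisfies $p|\mathcal X|J^2/4\le4nTJ|\mathcal X|$. This gives $p\le16nT/J$, as required. □

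### 3.2 The Exact Order for Diffeomorphisms

Fix a smooth function $\rho$ with $\rho=0$ on $[0,1/4]$, $\rho(t)=t$ for $t\ge3/4$, and $0\le\rho'\le2$. The smooth map
$$P(x)=\rho(\|x\|)\,x/\|x\|,\qquad P(0)=0,$$
collapses a ball to a point. Its Jacobian is symmetric with eigenvalues in $[0,2]$. We construct hard diffeomorphisms close to $P$.

**Proposition 3.1** *Let $n\ge3$ and $r\ge1$. There are $c,C,\alpha_0,N_0>0$, depending only on $n$ and $r$, such that for $0<\alpha\le\alpha_0$ and $N\ge N_0$ there is a finite random diffeomorphism $g$ of $\mathbb R^n$ with these properties:*

(a) *$g$ is supported in the closed unit ball, and $\sup\|D^k(g-P)\|\le C\alpha N^k$ for $0\le k\le r$;*

(b) *every deterministic algorithm with at most $cN^{n-1}$ queries finds a point with $\|g(x)\|\le c\alpha$ with probability at most $1/2$.*

*Proof* Constants denoted by $C$ depend only on $n$ and $r$. After adjusting the constants, we may assume that $N$ is a large multiple of $40(n-1)$. Put $T=\lfloor N^{n-1}/(7680n^2)\rfloor$. Draw the trail of Lemma 3.2, and let $\ell_{\max}$ be its largest possible length.

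*Step 1: a tube around the trail.* Call $v+[-1/2,1/2]^n$ the *cell* of $v\in[N]^n$. Let $B$ be the closed unit ball of $\mathbb R^{n-1}$. For each signed coordinate vector $\nu$, fix an orthonormal frame of $\nu^\perp$ that completes $\nu$ to a positive basis. For $\nu=e_1$, take the standard frame.

For each possible pattern, join the centres of the entry and exit faces of each pair by a smooth arc through the interior of the cell. The arc of a pair marked "end" stops in the interior. Near the faces, make the arcs perpendicular straight lines of unit speed. They can be chosen disjoint because $n\ge3$. Since $SO(n-1)$ is connected, each arc has a normal frame that agrees with the fixed frames near the faces.

There are finitely many patterns. Thickening all arcs by a small radius $\tau=\tau(n)$ therefore gives a smooth embedding $E:[-3,\ell]\times B\to\mathbb R^n$ made of the following closed pieces.

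- Piece $0$ is $E(s,u)=(s+\frac12,\mathbf 1+\tau u)$, $-3\le s\le0$.
- For $j\ge1$, piece $j$ is $E_j(t,u)=E(j-1+t,u)$, $0\le t\le1$. It lies in the cell of $v_j$. The map $E_j-v_j$ depends only on the pattern there and on the pair that the piece represents.

The derivatives of $E$ and $E^{-1}$ of orders $1,\dots,r$ are bounded by $C$.

*Step 2: a fixed map that is constant on most of the tube.* Choose a smooth nondecreasing function $\bar\rho$ that equals $-1$ on $(-\infty,-6]$, equals $1$ on $[-4,\infty)$ and vanishes only at $-5$. Put $Q(z)=(\bar\rho(z_1),\dots,\bar\rho(z_n))$. The open set
$$U=\{(z_1,z'):z_1<-3\}\cup\{(z_1,z'):z_1<1/4,\ \|z'-\mathbf 1\|<\tau/4\}$$
is connected. Hence there is a diffeomorphism $A$, compactly supported in $U$ and depending only on $n$, that sends $E(-1/2,0)$ to $-5\cdot\mathbf 1$.

Put $\Xi=Q\circ A$ and $W=E\big((-\frac34,-\frac14)\times\{\|u\|<\frac14\}\big)$. For some $c_0=c_0(n)\in(0,1]$,
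$$\|\Xi\|\ge c_0\ \text{ outside }W,\qquad \Xi(E(s,u))=\mathbf 1\ \text{ if }s\ge-\tfrac14\text{ or }\|u\|\ge\tfrac14.\tag{5}$$
The first statement holds because $A(W)$ is a neighbourhood of the only zero of $Q$. The second holds because those points lie in $[-4,\infty)^n\setminus U$.

*Step 3: a random change of variables.* Let $\Sigma$ consist of the following pairs, taken over all possible trails:

(i) $(z,z)$, where $z$ is on the boundary of a cell;

(ii) $(E(s,u),E(s,u))$, where $\|u\|=1/2$;

(iii) $(E(s,u),E(s',u'))$, where the two points are taken from different pieces and $u_1=u_1'$.

This set is compact and symmetric. Its sections and its diagonal section lie in finite unions of hypersurfaces. Let $\Omega$ be the open ball of radius $2nN$ about $0$, which contains all cells, all tubes and the support of $A$.

Lemma 3.1 with $\delta=1/6$ gives $O$ and $\Theta$. Draw $\Theta$ independently of the trail. By compactness there is $\omega\in(0,1/4)$ such that the pairs in (ii) and (iii) remain in $O$ when their conditions are relaxed, respectively, to
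$$1/2\le\|u\|\le1/2+\omega\qquad\text{and}\qquad|u_1-u_1'|\le2\omega.\tag{6}$$

*Step 4: sliding along the tube.* Choose the following smooth functions, with $\beta$ and $\varphi$ independent of the trail on $[-3,0]$.

- The function $\beta:[-3,\ell]\to[-3,\ell]$ is the identity near both endpoints, equals $-1$ on $[0,\ell-1]$ and has positive derivative elsewhere. Also $\beta(\ell-\frac12)=0$, and its derivatives of orders $1,\dots,r$ are bounded by $C$ on $[-3,\ell-\frac12]$.
- The function $\varphi:[-3,\ell]\to[0,1]$ vanishes near both endpoints and equals $1$ on $[-1,\ell-\frac12]$.
- The function $\chi:B\to[0,1]$ equals $1$ for $\|u\|\le1/2$ and vanishes for $\|u\|\ge1/2+\omega$.
- The functions $p_k$ form a finite partition of unity on $[-1,1]$. Their supports have diameter at most $2\omega$, and each point lies in at most two supports.

Let $R=12T\ell_{\max}$. Draw the numbers $\zeta_k$ uniformly from $[R]$, independently of each other and of everything else. Put $\zeta(u)=\sum_k\zeta_kp_k(u_1)$, and for small $\eta\ge0$ define
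$$\sigma_\eta(s,u)=s+\chi(u)\big[\beta(s)-s+\eta\varphi(s)(s+\zeta(u))\big].$$
Then
$$\partial_s\sigma_\eta=1-\chi+\chi\big[\beta'+\eta\varphi+\eta\varphi'\cdot(s+\zeta)\big].$$
The bracket is at least $\eta$ on $[-1,\ell-\frac12]$. On the rest of the interval, $\beta'$ has a positive lower bound. So $\partial_s\sigma_\eta>0$ for small $\eta>0$. Moreover, $\sigma_\eta=s$ near the boundary of $[-3,\ell]\times B$.

Define $S_\eta(E(s,u))=E(\sigma_\eta(s,u),u)$, and extend $S_\eta$ by the identity. For small $\eta>0$ it is a diffeomorphism of $\mathbb R^n$, and $S_\eta\to S_0$ in $C^r$ as $\eta\to0$.

The derivatives of $S_0$ can be very large, but $\|\Xi\circ S_0\|_{C^r}\le C$. Indeed, (5) gives $\Xi\circ S_0=\Xi$ outside the part $\|u\|\le1/4$ of the tube. For $\|u\|\le1/2$,
$$\Xi(S_0(E(s,u)))=\Xi(E(\beta(s),u)).$$
This has derivatives bounded by $C$ for $s\le\ell-\frac12$, and it is constant for $s\ge\ell-\frac12$. Furthermore, $S_0(z)\in W$ only if $z$ lies in piece $\ell$, because $\beta\le-1$ on $[-3,\ell-1]$.

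There are finitely many outcomes. We can therefore fix one $\eta>0$ such that $\eta(\ell_{\max}+R)<1$ and, for every outcome, $S=S_\eta$ is a diffeomorphism with $\|\Xi\circ S-\Xi\circ S_0\|_{C^r}\le c_0/2$. The diffeomorphism $\Psi=A\circ S\circ\Theta$ is supported in $\Omega$, and $G=Q\circ\Psi$ satisfies
$$\|G\|_{C^r}\le C,\qquad \|G(z)\|\ge c_0/2\ \text{ unless }\Theta(z)\text{ lies in the cell of }v_\ell.\tag{7}$$

*Step 5: the last cell is hard to reach.* Let a deterministic algorithm query the germs of $\Psi$ at $z_1,\dots,z_T$. We claim that, with probability at least $1/2$, no $\Theta(z_t)$ lies in the cell of $v_\ell$.

Call the run *clean* if no pair $(\Theta(z_s),\Theta(z_t))$ lies in $O$. For a fixed trail and fixed $\zeta_k$, each answer is determined by the germ of $\Theta$ at the query. Lemma 3.1 shows that the run is clean with probability at least $5/6$.

Consider a query $z$ of a clean run for which $w=\Theta(z)$ is outside the cell of $v_\ell$. If $w$ is outside the tube, or has $\|u\|>1/2+\omega$, then $S$ is the identity near $w$. Otherwise (i) and (6) show that $w=E(s,u)$ has $\|u\|<1/2$ and lies in exactly one piece $j<\ell$. We then say that the query *uses* the indices $k$ with $u_1\in\operatorname{supp}p_k$. There are at most two of them.

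Since $\eta(\ell_{\max}+R)<1$, the point $S(w)$ lies in piece $0$, which does not depend on the trail. If $j=0$, the germ of $S$ at $w$ is determined by $w$ and the $\zeta_k$ with used indices. If $j\ge1$, then near $w$
$$S(E_j(t,u))=E\Big(-1+\eta t+\eta\sum_k(\zeta_k+j-1)\,p_k(u_1),\ u\Big).\tag{8}$$
Put $o_j=\max\{j-1,0\}$. In every case, the answer is determined by $\Theta$, the pattern of the cell containing $w$ (if any), and the numbers $\zeta_k+o_j$ for the used indices. By (6), *a clean run never uses the same index from two different pieces*. Thus $\zeta_k$ acts as a one-time pad for the position $o_j$.

To make this precise, define a randomized algorithm for the problem of Lemma 3.2. It draws $\Theta$ and independent uniform $\zeta_k'\in[R]$, and simulates the given algorithm. For each query it asks for the pattern of a cell containing $w$, if there is one. It answers by the rules above, with $\zeta_k'$ in place of $\zeta_k+o_j$. It stops if the run ceases to be clean or the last cell is reached. By Lemma 3.2, it reaches that cell with probability at most $1/6$.

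Couple the real and simulated runs, with the same trail and the same $\Theta$. When an index $k$ is first used, say from piece $j$, draw $\zeta_k$ and set $\zeta_k'\equiv\zeta_k+o_j\pmod R$. Both numbers are uniform given the past. They satisfy $\zeta_k'=\zeta_k+o_j$ except with probability at most $\ell_{\max}/R$. After such an exception, or once the simulation ends, draw all remaining numbers independently.

At most $2T$ indices are used, so an exception has probability at most $1/6$. If there is no exception and the real run is clean, the two runs agree until the last cell is reached. The real run therefore reaches it with probability at most $1/6+1/6+1/6=1/2$.

*Step 6: the map $g$.* Put $\lambda=8nN$. Fix a smooth $\kappa:\mathbb R^n\to[0,1]$ that equals $1$ for $\|x\|\le3/4$ and vanishes for $\|x\|\ge1$. Let
$$F(x)=P(x)+\alpha\kappa(x)Q(\lambda x).$$
Both $DP$ and $DQ$ are positive semidefinite. The term of $DF$ involving $\nabla\kappa$ has norm at most $C\alpha$ and occurs only where $DP=I$. Hence $F$ is monotone for $\alpha\le\alpha_0$, with a suitable $\alpha_0\le1$.

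For $0<\eta'<1$, the map $F_{\eta'}=(1-\eta')F+\eta'\,\mathrm{id}$ is smooth and strongly monotone, so it is a diffeomorphism. Consequently
$$g(x)=F_{\eta'}\big(\Psi(\lambda x)/\lambda\big)$$
is a diffeomorphism supported in the closed unit ball. The inner map is supported in $\|x\|<1/4$, where $P=0$ and $\kappa=1$. So, as $\eta'\to0$, the map $g$ converges in $C^r$ to
$$g_0(x)=P(x)+\alpha\kappa(x)G(\lambda x).$$
Fix $\eta'$ so that $\|g-g_0\|_{C^r}\le\alpha c_0/8$ for every outcome. Then (a) follows from (7).

For $\|z\|\ge2nN$ we have $G(z)=Q(z)$ and $\langle Q(z),z\rangle\ge\sum_i(|z_i|-12)\ge\|z\|/2$. Hence, for $\|x\|\ge1/4$,
$$\|g_0(x)\|\ge\rho(\|x\|)+\alpha\kappa(x)/2\ge\alpha/2.$$
Together with (7), this shows that $\|g(x)\|\le\alpha c_0/4$ forces $\Theta(\lambda x)$ into the cell of $v_\ell$. Since $F_{\eta'}$ is a fixed map, one query to $\Psi$ answers a query to $g$. Step 5 now gives (b). □

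We can now state the first main result. Let $\mathcal P$ be the set of smooth maps $\mathrm{id}+b$ such that
$$b(x)=0\ \text{ for }\|x\|\ge1,\qquad \sup\|Db\|\le L,\qquad \|b\|_{C^r}\le M.$$
These maps are weakly homogeneous, with the identity as leading term. We compare the classes
$$\mathcal A=\mathcal P\times\mathcal P,\qquad \mathcal D=\{(g,g):g\in\mathcal P\text{ is a diffeomorphism}\}.$$

**Theorem 3.1** *Let $n\ge3$, $r\ge1$, $L>1$ and $M\ge\|P-\mathrm{id}\|_{C^r}+1$. Let $K$ be any closed convex set containing $0$. As $\varepsilon\to0$, both $\operatorname{comp}(\mathcal D,\varepsilon)$ and $\operatorname{comp}(\mathcal A,\varepsilon)$ are*
$$\Theta\big(\varepsilon^{-(n-1)/r}\big),$$
*with constants depending only on $n,r,L,M$. A deterministic algorithm using derivatives of order less than $r$ attains the upper bound.*

*Proof* Since $\mathcal D\subset\mathcal A$, we need a lower bound for $\mathcal D$ and an upper bound for $\mathcal A$.

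Put $\gamma=\min\{L-1,1\}$. For small $\varepsilon$, apply Proposition 3.1 with $\alpha=\varepsilon/c$ and $N=\lfloor(\gamma/(C\alpha))^{1/r}\rfloor$. Then $\|g-P\|_{C^r}\le\gamma$. As $\|DP-I\|\le1$, we have $(g,g)\in\mathcal D$. By (1) the natural map is $g$, so more than $cN^{n-1}$ queries are needed.

The upper bound uses bisection, as in [4]. Let $(f,g)\in\mathcal A$ and $\varepsilon<1$. Take a dyadic grid of mesh $h$ on $[-1,1]^n$. Form $\tilde f$ and $\tilde g$ by combining the Taylor polynomials of degree $r-1$ at the grid points, with the multilinear hat functions as weights. On any face of the grid, $\tilde f$ and $\tilde g$ depend only on the data at the vertices of that face.

Their errors are $O(h^r)$, and $\Pi_K$ is nonexpansive. So for a suitable $h$ of order $\varepsilon^{1/r}$, the map $\tilde\Phi=(\tilde f,\tilde g)^{nat}_K$ is within $\varepsilon$ of $(f,g)^{nat}_K$. The latter is the identity on the boundary of the cube. Hence $\tilde\Phi$ has degree one at $0$, and each of its zeros is an $\varepsilon$-solution.

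Given a dyadic cube on which $\tilde\Phi$ has nonzero degree, query the grid points on the boundaries of its $2^n$ children. If $\tilde\Phi$ has a zero on these boundaries, take that zero. Otherwise the boundary values determine the degrees of the children, and we continue with a child of nonzero degree. On a cube of side $h$, the map $\tilde\Phi$ is completely known, so we obtain a zero. The total number of queries is
$$O\Big(\sum_{i\ge0}(2^{-i}/h)^{n-1}\Big)=O\big(h^{-(n-1)}\big).\qquad\square$$

**Remark 3.1** Every instance in $\mathcal D$ has a unique solution, an everywhere nonsingular Jacobian and a strictly copositive leading pair, in the sense that $\langle f^\infty(x),g^\infty(x)\rangle=\|x\|^2$. The substitution $y=g(x)$ turns it into the variational inequality of the identity map. Adding all these properties to the hypotheses of Theorem 2.1 therefore changes the complexity on $\mathcal A$ by at most a constant factor. This holds even for $K=\{0\}$, the simplest case of the Hartman–Stampacchia-type theorem.

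**Remark 3.2** The assumption $L>1$ is sharp. If $L\le1$ and $g(x^*)=0$, then $\langle g(x),x-x^*\rangle\ge\|g(x)\|^2/2$. A query with $\|g(x)\|>\varepsilon$ thus gives a half-space through $x$ that contains the ball of radius $\varepsilon/2$ about $x^*$. The ellipsoid method then solves the instances in $\mathcal D$ with $O(n^2\log(1/\varepsilon))$ queries; compare [11].

### 3.3 The Exact Order for Injective Leading Terms

In Theorem 3.1 the difficulty lies in the lower-order term. We now remove that term and consider $g=g^\infty$.

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. For $L>1$, let $\mathcal H(L)$ consist of the pairs $(g,g)$ with
$$g(x)=\|x\|\,\psi(x/\|x\|),\qquad g(0)=0,\tag{9}$$
where $\psi:\mathbb S\to\mathbb S$ is smooth, has nonzero degree and satisfies $\|D\psi\|\le L$. Such a map $g$ is $L$-Lipschitz and preserves norms. Let $\mathcal H_{\rm inj}(L)$ be the subclass in which $\psi$ is a diffeomorphism. The first class falls under the degree-theoretic result [16, Theorem 3.1], and the second under Theorem 2.1.

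Throughout this subsection we assume that $y=\Pi_K(0)$ is a unit vector. By (1), the residual is $\|g(x)-y\|$, which equals $1$ at the origin. We allow queries only at $x\ne0$, since the germ of a homogeneous map at the origin is the whole map.

Let $\operatorname{Cap}(w,\theta)$ be the closed spherical cap of angular radius $\theta$ about $w$, and let $\mu(\theta)$ be its normalized measure. Substituting $\sin t=v\sin\theta$ in $\int_0^\theta\sin^{n-2}t\,dt$ gives
$$\mu(\theta)\le\tfrac12\sin^{n-1}\theta\qquad(0<\theta\le\pi/2).\tag{10}$$

**Theorem 3.2** *Let $n\ge3$, $L>1$ and $\operatorname{dist}(0,K)=1$. Suppose that a randomized algorithm with $T$ queries finds a point of residual less than $1$ with probability at least $2/3$ on every instance in $\mathcal H_{\rm inj}(L)$. Then*
$$T\ge\frac{2}{3\mu(\pi/L)}.$$
*In particular, $T>2^{n-1}$ when $L=6$.*

*Proof* Fix $\pi/L<\theta'<\theta<\pi$. Take $\delta>0$ so small that $k=\pi(1+\delta)/\theta'$ satisfies $k(1+\delta)<L$. Choose a finite set $\mathcal W\subset\mathbb S$ such that each cap of radius $\theta$ contains at most a fraction $\mu(\theta)+\delta$ of it. For example, take one point from each part of a sufficiently fine partition into sets of equal measure.

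Join every $w\in\mathcal W$ to $y$ by a geodesic arc. The union $Z$ of these arcs is a compact null set, since $n\ge3$. Apply Lemma 3.1, in a stereographic chart containing $Z$, to $\{(z,z):z\in Z\}$. We obtain an open set $O\supset Z$ in $\mathbb S$ and a finite random diffeomorphism $\Theta$ of $\mathbb S$ with $\|D\Theta\|\le1+\delta$. For any $T$ adaptive queries to $\Theta$, all their images avoid $O$ with probability at least $1-\delta$.

Fix $a\in(0,\pi)$ with $\operatorname{Cap}(y,a)\subset O$. For $w\in\mathcal W$, the caps $\operatorname{Cap}(w,\theta')$ and $\operatorname{Cap}(y,a)$ lie in one component of $O\cup\operatorname{int}\operatorname{Cap}(w,\theta)$. Lemma 2.1 gives a diffeomorphism $\Lambda_w$ of $\mathbb S$, supported in that component, with
$$\Lambda_w(\exp_w(\theta'v))=\exp_y(aI_wv),\qquad\|v\|\le1,$$
where $I_w$ is an orientation-preserving isometry of the tangent spaces.

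Choose a smooth nondecreasing function $\phi$ that vanishes near $0$, equals $\pi$ on $[1,\infty)$ and satisfies $\phi'\le\pi(1+\delta)$. For unit tangent vectors $v$ and $0\le t\le\pi$, put
$$\Gamma_\eta(\exp_y(tv))=\exp_y\big([(1-\eta)\phi(t/a)+\eta t]\,v\big).$$
Near each of $y$ and $-y$, this is multiplication by $\eta$ in normal coordinates. Thus $\Gamma_\eta$ is a diffeomorphism for $0<\eta<1$, and $\Gamma_\eta\to\Gamma_0$ in $C^1$ as $\eta\to0$.

The map $\Gamma_0\circ\Lambda_w$ sends $\exp_w(tv)$ to $\exp_y(\phi(t/\theta')I_wv)$. Its radial stretch is at most $k$, and its tangential stretch is $\sin\phi(t/\theta')/\sin t$. For $t\le\pi/2$,
$$\sin\phi(t/\theta')\le\sin\min\{kt,\pi/2\}\le k\sin t.$$
For $t\ge\pi/2$, the same bound follows from $\pi-\phi(t/\theta')\le k(\pi-t)$. Hence $\|D(\Gamma_0\circ\Lambda_w)\|\le k$.

We can therefore fix $\eta\in(0,1/2)$ such that all the finitely many diffeomorphisms $\psi_w=\Gamma_\eta\circ\Lambda_w\circ\Theta$ satisfy $\|D\psi_w\|\le L$. Choose $w$ uniformly from $\mathcal W$, independently of $\Theta$, and use $\psi_w$ in (9).

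Run a deterministic algorithm first on the map (9) defined by $\Gamma_\eta\circ\Theta$. This run is independent of $w$. So, except with probability $\delta+T(\mu(\theta)+\delta)$, all the points $\Theta(x_t/\|x_t\|)$ avoid $O\cup\operatorname{Cap}(w,\theta)$. In that event $\Lambda_w$ is the identity near these points, and the run for $\psi_w$ is the same.

The points also lie outside $\operatorname{Cap}(y,a)$. Each $g(x_t)$ then makes an angle of at least $(1-\eta)\pi>\pi/2$ with $y$, so each residual is at least $1$. It follows that $2/3\le\delta+T(\mu(\theta)+\delta)$. Let $\delta\to0$ and then $\theta\to\pi/L$. The last assertion follows from (10). □

Combining this bound with Proposition 3.1 determines the dependence on both $L$ and $\varepsilon$.

**Theorem 3.3** *Let $n\ge4$, $L\ge3$, $0<\varepsilon<1$ and $\operatorname{dist}(0,K)=1$. Both $\operatorname{comp}(\mathcal H_{\rm inj}(L),\varepsilon)$ and $\operatorname{comp}(\mathcal H(L),\varepsilon)$ are*
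$$\Theta\big(L^{n-1}+(L/\varepsilon)^{n-2}\big),$$
*with constants depending only on $n$. A deterministic algorithm using only function values attains the upper bound.*

*Proof* We first prove the lower bound for $\mathcal H_{\rm inj}(L)$. Theorem 3.2 and (10) give $\Omega(L^{n-1})$. This suffices unless $\varepsilon$ is smaller than a constant depending on $n$, which we now assume.

Apply Proposition 3.1 in dimension $n-1$, with $r=1$, $\alpha=4\varepsilon/c$ and $N=\lfloor L/(4C\alpha)\rfloor$. It gives a random diffeomorphism $\bar g$ with $\|D\bar g\|\le2+L/4$. Identify the unit ball of $\mathbb R^{n-1}$ with $\operatorname{Cap}(y,1/2)$ by $\iota(v)=\exp_y(v/2)$. Let $\psi=\iota\circ\bar g\circ\iota^{-1}$ on this cap, and let $\psi$ be the identity elsewhere.

The singular values of $D\iota$ lie in $[\sin\frac12,\frac12]$, so $\|D\psi\|\le1.05(2+L/4)\le L$. If $x$ is an $\varepsilon$-solution for the map (9), then $\psi(x/\|x\|)$ is within angle $\arcsin\varepsilon\le2\varepsilon$ of $y$. Hence $x/\|x\|=\iota(v)$ for some $v$ with $\|\bar g(v)\|\le4\varepsilon=c\alpha$. Each query to $g$ is answered by at most one query to $\bar g$. So more than $cN^{n-2}=\Omega((L/\varepsilon)^{n-2})$ queries are needed.

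For the upper bound, let $(g,g)\in\mathcal H(L)$. We work on the boundary of $[-1,1]^n$, where $\|g\|\ge1$. Let $\hat g$ and $\tilde g$ be multilinear interpolants of $g$ on dyadic grids with meshes of orders $1/L$ and $\varepsilon/L$, chosen so that
$$\|\hat g-g\|\le1/4,\qquad\|\tilde g-g\|\le\varepsilon/4.$$
Learn $\hat g$ completely, using $O(L^{n-1})$ queries. The map $\tilde\psi=\tilde g/\|\tilde g\|$ is homotopic to $g/\|g\|$, so it has nonzero degree.

Consider a dyadic cube in a facet, and suppose that $\tilde\psi\ne y$ on its relative boundary. The degree of $\tilde\psi$ at $y$ on this cube is determined by $\hat g$ and the boundary values of $\tilde g$. Indeed, $\|\hat g\|\ge3/4$, so any two extensions of those boundary values that stay within $1/2$ of $\hat g$ are linearly homotopic in $\mathbb R^n\setminus\{0\}$, relative to the boundary.

We can therefore apply the bisection from Theorem 3.1, starting with the $2n$ facets, whose degrees have a nonzero sum. After $O((L/\varepsilon)^{n-2})$ further queries, it gives a point $x$ with $\tilde g(x)=ty$ and $t\ge3/4$. By homogeneity,
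$$\|g(x/t)-y\|=\|g(x)-\tilde g(x)\|/t\le\varepsilon.\qquad\square$$

## 4 Conclusions

We determined the order of the oracle complexity for two classes of WHGVIs covered by the existence theory of [16]. For compactly supported perturbations of the identity in dimension at least three, under the bounds of Theorem 3.1, diffeomorphisms are as hard as arbitrary maps. For norm-preserving homogeneous maps in dimension at least four, with Lipschitz bound at least three, injective maps are as hard as arbitrary maps of nonzero degree. In both cases, neither randomization nor exact local information improves on the order achieved by bisection.

The hard maps have very small singular values, and their construction uses smooth cutoff functions. Our results therefore do not determine the complexity under a prescribed bound on $\|(Dg)^{-1}\|$, or for polynomial maps given by their coefficients. The cases $n=2$ of Theorem 3.1 and $n=3$ of Theorem 3.3 are also not settled here, because the crossings of the trail cannot be separated in the plane.
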